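# Multiobjective mixed symmetric duality over proper cones: the generic rank of complementary slackness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed Wolfe and Mond–Weir symmetric dual pairs that arise from a bilinear splitting of the complementary slackness term are described over proper cones. For every proper cone in $R^n$, with no smoothness assumption, the resulting equations taken together are shown to have rank exactly $n-\kappa$ on an open dense subset of the complementarity set. Here $\kappa$ is the least codimension of an orbit of the automorphism group of the cone. Near these points the equations define a manifold of dimension $n+\kappa$. Hence, if they describe complementarity near even one complementary pair, the cone is homogeneous. The exact number of degrees of freedom left at a joint solution follows, under generic linear perturbations, for convex–concave kernels with definite Hessians and for all smooth kernels over semialgebraic cones.

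## 1. Introduction

Symmetric duality goes back to Dorn [1] and Dantzig et al. [2], and Bazaraa and Goode [3] carried it from orthants to cones. In these Wolfe type pairs the complementary slackness term stands in the objective. Mond and Weir [4] moved it into the constraints. Cone-ordered multiobjective versions of the two models are due to Suneja et al. [5] and Khurana [6]. Following Bector et al. [7], Ahmad and Husain [8] combined them by cutting the slackness term in two. Their cut follows a factorization $C=C_1\times C_2$, so it gives nothing new over an irreducible cone.

This leaves two questions. In which ways can the term be cut over a general cone, and how much do the resulting constraints say about a solution? Over the orthant one obtains the $n$ equations $x_is_i=0$, and these alone describe complementarity near every strictly complementary pair.

The first question has a short answer in known terms. Rudolf et al. [9] studied the bilinear identities satisfied by complementary pairs, and Gowda and Tao [10] identified them with the Lie algebra of the automorphism group. Their number has been studied further in [11,12]. Cones with at least $n$ linearly independent identities are called perfect, and Lin et al. [13] showed that many generalized power cones are perfect without being homogeneous. These results count identities, but do not say what the identities determine. For symmetric and homogeneous cones, explicit systems come from Jordan algebras [14] and T-algebras [15].

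We answer the second question, generically, for every proper cone (Theorem 4.1). On an open dense part of the complementarity set, the number of missing equations is the cohomogeneity $\kappa(C)$. It is the same on flat, curved and nonsmooth parts of the boundary. Theorem 5.1 transfers this to the dual programs.

The upper bound on the rank is a simple approximation from the interior, akin to Vinberg's inequality for stabilizers (see [16]). The new content is the lower bound. The complementarity set is only a Lipschitz manifold, so analytic continuation is unavailable. Moreover, orbit dimensions can drop along an entire limit set: $SL_2$ acting on $2\times2$ matrices has three-dimensional orbits on $\det=t\ne0$, but none on $\det=0$. We show that convexity excludes this behaviour.

## 2. Notations and preliminaries

A cone is *proper* if it is closed, convex and pointed with nonempty interior. Its positive polar is $C^*$. Let $K\subset R^l$ be proper and $e\in\operatorname{int}K$. A feasible point is *weakly efficient* if no feasible point improves its objective value by an element of $\operatorname{int}K$. A matrix is *semisimple* if it is diagonalizable over the complex numbers.

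**Definition 2.1.** The *complementarity set* of a proper cone $C\subset R^n$ is
$$M(C)=\{(x,s)\in C\times C^*:\langle s,x\rangle=0\}.$$
A pair in $M(C)$ is *strictly complementary* if $x\in\operatorname{ri}(C\cap s^\perp)$ and $s\in\operatorname{ri}(C^*\cap x^\perp)$.

Any two pairs in $M(C)$ satisfy
$$\langle s-s',x-x'\rangle=-\langle s,x'\rangle-\langle s',x\rangle\le0.\tag{1}$$

**Definition 2.2.** Let $\mathfrak g(C)$ be the Lie algebra of matrices $L$ with $\exp(tL)C=C$ for all real $t$. For a Lie subalgebra $\mathfrak g$, put $d(\mathfrak g)=\max_{z\in R^n}\dim\mathfrak gz$. This maximum is attained on an open dense set. The *cohomogeneity* of $C$ is $\kappa(C)=n-d(\mathfrak g(C))$.

We use the following known facts.

**(F1)** $L\in\mathfrak g(C)$ if and only if $\langle s,Lx\rangle=0$ on $M(C)$ [10].

**(F2)** By Moreau's decomposition, $w=x-s$ is a global coordinate on $M(C)$, with $x=\Pi w$ and $s=\Pi w-w$. Here $\Pi$ is the projection onto $C$. It is a Lipschitz gradient map, so it is differentiable almost everywhere, with symmetric derivative.

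**(F3)** If $\psi$ is a proper convex function, then for almost every $w$, any minimizer $x$ of $\psi-\langle w,\cdot\rangle$ satisfies $w\in\operatorname{ri}\partial\psi(x)$ [17]. Applying this to $\frac12|\cdot|^2$ restricted to $C$ and to $C^*$ shows that almost every $w$ gives a strictly complementary pair.

**(F4)** The function $F_C(z)=\log\int_{C^*}\exp(-\langle\sigma,z\rangle)\,d\sigma$ is analytic and convex on $\operatorname{int}C$ and tends to $+\infty$ at the boundary. Also $-\nabla F_C(z)\in\operatorname{int}C^*$ and
$$\langle-\nabla F_C(z),Lz\rangle=\operatorname{tr}L,\qquad L\in\mathfrak g(C).\tag{2}$$
The automorphism group acts properly on $\operatorname{int}C$, so stabilizers there are compact and orbits are closed [18, Chapter I]. In particular, $\kappa(C)=0$ if and only if $C$ is *homogeneous*, that is, $\operatorname{int}C$ is a single orbit.

**(F5)** We use the theorems of Lie, Weyl, Levi–Malcev and Jacobson–Morozov, and two further facts from [19, Chapters II and III]. A completely reducible matrix Lie algebra is the direct sum of a semisimple ideal and a centre consisting of semisimple matrices. If $[N,[N,Y]]=-2N\ne0$ in a finite-dimensional real Lie algebra, then $N$ belongs to an $\mathfrak{sl}_2$-triple $(N,H,N^-)$ in that algebra (Morozov's lemma). Finally, a real semisimple Lie algebra has finitely many nilpotent orbits [20].

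## 3. Mixed symmetric dual programs

Let $C\subset R^n$ and $D\subset R^m$ be proper cones, and let $f:R^n\times R^m\to R^l$ be of class $C^2$. Fix $\lambda\in K^*$ with $\lambda e=1$, and write $\varphi=\lambda f$. Choose square matrices with $A_0+\dots+A_r=I_n$ and $B_0+\dots+B_q=I_m$. Consider:

**(VP)** $K$-Minimize $f(x,y)-\langle\nabla_y\varphi(x,y),B_0y\rangle e$

Subject to
$$-\nabla_y\varphi(x,y)\in D^*,\qquad\langle\nabla_y\varphi(x,y),B_jy\rangle\ge0\ \ (j\ge1),\qquad x\in C.$$

**(VD)** $K$-Maximize $f(u,v)-\langle\nabla_x\varphi(u,v),A_0u\rangle e$

Subject to
$$\nabla_x\varphi(u,v)\in C^*,\qquad\langle\nabla_x\varphi(u,v),A_iu\rangle\le0\ \ (i\ge1),\qquad v\in D.$$

**Remark 3.1.** For product cones, coordinate projections $A_0,A_1,B_0,B_1$ and a separable kernel, this is the pair of [8]. If $C=D$, the two splittings agree and $f$ is skew symmetric, substitution shows that the pair is self-dual.

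Call $(x,y)$ a *joint solution* if $(x,\nabla_x\varphi)\in M(C)$ and $(y,-\nabla_y\varphi)\in M(D)$. Call the pair *admissible* if, for every kernel, every joint solution is feasible for both programs with equal objective values. The three theorems of this section use standard arguments.

**Theorem 3.1** (*Classification*). *The pair is admissible if and only if all $A_i\in\mathfrak g(C)$ and all $B_j\in\mathfrak g(D)$.*

**Proof.** Sufficiency is (F1). For necessity, let $(\bar x,s)\in M(C)$ and $f(x,y)=\langle s,x\rangle e$. Then $(\bar x,0)$ is a joint solution, so $\langle s,A_0\bar x\rangle=0$ and $\langle s,A_i\bar x\rangle\le0$ for $i\geq 1$. These numbers sum to zero, so all vanish, and (F1) applies. The argument for $D$ is the same. □

**Theorem 3.2** (*Weak Duality*). *Let $(x,y)$ and $(u,v)$ be feasible for (VP) and (VD). Suppose that*
$$\varphi(x,v)-\varphi(u,v)\ge\langle\nabla_x\varphi(u,v),\eta_1\rangle,\qquad\varphi(x,y)-\varphi(x,v)\ge-\langle\nabla_y\varphi(x,y),\eta_2\rangle,$$
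*where $\eta_1+A_0u+\sum_{i\ge1}t_iA_iu\in C$ and $\eta_2+B_0y+\sum_{j\ge1}t_j'B_jy\in D$ for some $t_i,t_j'\ge0$. Then the primal value minus the dual value is not in $-\operatorname{int}K$.*

**Proof.** The hypotheses and the constraints give
$$\varphi(u,v)-\langle\nabla_x\varphi(u,v),A_0u\rangle\le\varphi(x,v)\le\varphi(x,y)-\langle\nabla_y\varphi(x,y),B_0y\rangle,$$
whereas $\lambda$ is negative on $-\operatorname{int}K$. □

**Remark 3.2.** The hypotheses are placed on $\lambda f$ because $K$-pseudoinvexity, as used in [8, Theorem 3.1], is insufficient. Take the pure Mond–Weir pair with $C=D=R_+$, $K=R^2_+$, $\lambda=(\frac12,\frac12)$ and $f=(x-y,\ y-x-x^3)$. In each variable the two components move in opposite directions, so the pseudoinvexity conditions hold for every $\eta$. Yet $(1,\frac32)$ is primal feasible with value $(-\frac12,-\frac12)$, and $(0,0)$ is dual feasible with value $0$.

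**Theorem 3.3** (*Strong Duality*). *Let the pair be admissible, and let $\nabla_{yy}\varphi\preceq-2\gamma I$ everywhere for some $\gamma>0$. If $(\bar x,\bar y)$ minimizes the $\lambda$-weighted objective of (VP), it is a joint solution. If $\varphi$ is also convex in $x$, it is weakly efficient for both programs.*

**Proof.** Let $y(x)$ maximize $\varphi(x,\cdot)$ on $D$, with value $\psi(x)$. For $x\in C$, the point $(x,y(x))$ is feasible with weighted value $\psi(x)$. At any feasible $(x,y)$, the weighted value is at least
$$\varphi(x,y)-\langle\nabla_y\varphi(x,y),y\rangle\ge\psi(x)+\gamma|y-y(x)|^2.$$
Hence $\bar y=y(\bar x)$, and $\bar x$ minimizes $\psi$ on $C$. Danskin's theorem gives $\nabla\psi(\bar x)=\nabla_x\varphi(\bar x,\bar y)$, which proves the first claim. The second follows from Theorem 3.2 with $\eta_1=x-u$ and $\eta_2=v-y$. □

Converse duality follows by symmetry. By Theorem 3.1, the Mond–Weir constraints of all admissible pairs are active at a joint solution. Together they form the system
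$$\langle\nabla_x\varphi,Ax\rangle=0\ \ (A\in\mathfrak g(C)),\qquad\langle\nabla_y\varphi,By\rangle=0\ \ (B\in\mathfrak g(D)).\tag{3}$$
A single pair imposes all of (3): include bases of the two algebras, with both signs, in the splittings.

## 4. The rank theorem

In this section $V=R^n$, $M=M(C)$, $\mathfrak g$ is any Lie subalgebra of $\mathfrak g(C)$, $G$ is the group generated by $\exp\mathfrak g$, and $d=d(\mathfrak g)$. Matrices act on pairs $p=(x,s)$ by
$$L\cdot p=(Lx,-L^Ts).$$
The corresponding action of $G$ preserves $M$, the quadratic form $Q(x,s)=-\langle s,x\rangle$, and the symplectic form $\omega(p,p')=\langle s,x'\rangle-\langle s',x\rangle$. Since $s$ is really a covector, we may change the inner product on $V$ when convenient.

Put $\mu_L(x,s)=\langle s,Lx\rangle$, and let $Z\subset V\times V$ be the common zero set of the $\mu_L$, $L\in\mathfrak g$. The differential of $\mu_L$ vanishes at $p$ exactly when $L\cdot p=0$. So the Jacobian rank of this system at $p$ is $\dim\mathfrak g\cdot p$.

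**Theorem 4.1** (*Rank Theorem*). *For every proper cone $C$ and every Lie subalgebra $\mathfrak g\subset\mathfrak g(C)$:*

(i) *$\dim\mathfrak g\cdot p\le d$ for all $p\in M$;*

(ii) *equality holds on an open dense subset $M_0$ of $M$;*

(iii) *near each $p\in M_0$, the set $Z$ is an analytic manifold of dimension $2n-d$, defined by any $d$ of the equations whose differentials are independent at $p$.*

**Proof of (i) and (iii).** Let $w=x-s$. For $t>0$, let $z_t$ minimize $\frac12|z-w|^2+tF_C(z)$. Then $z_t\to\Pi w=x$ as $t\to0$, so
$$p_t=(z_t,-t\nabla F_C(z_t))=(z_t,z_t-w)\to p.$$
Differentiating (2) gives $\nabla^2F_C(z)Lz+L^T\nabla F_C(z)=0$. Thus $Lz_t=0$ implies $L\cdot p_t=0$, and $\dim\mathfrak g\cdot p_t=\dim\mathfrak gz_t\le d$. Lower semicontinuity of rank proves (i), and shows that the set $M_0$ where equality holds is open.

Let $p\in M_0$. Choose an analytic coordinate cube about $p$ whose first $d$ coordinates are the chosen functions $\mu_{L_i}$. For small $t$ we have $\dim\mathfrak gz_t=d$. Hence
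$$\{(z,\ \xi-t\nabla F_C(z)):z\text{ near }z_t,\ \xi\perp\mathfrak gz\}$$
is a manifold of dimension $2n-d$ through $p_t$. On it $\mu_L=t\operatorname{tr}L$ for every $L\in\mathfrak g$, by (2). Near $p_t$ it is therefore open in the coordinate slice through $p_t$. By analyticity, $\mu_L=t\operatorname{tr}L$ on that whole slice. Letting $t\to0$, all $\mu_L$ vanish on the slice through $p$. This proves (iii). □

The rest of the section proves density, by induction on $n$. The case $n=0$ is trivial.

**Lemma 4.1.** *Let $L\in\mathfrak g(C)$ have purely imaginary spectrum, and let $N$ be its nilpotent part. If $z\in C$, $N^jz\ne0$ and $N^{j+1}z=0$, then $j$ is even and $N^jz\in C$.*

**Proof.** There are sequences $t\to+\infty$ and $t\to-\infty$ along which $\exp(t(L-N))\to I$. Along them, $j!\,|t|^{-j}\exp(tL)z$ tends to $N^jz$ and $(-1)^jN^jz$. Both limits lie in the pointed cone $C$. □

For $p\in M$, define $\Gamma_p(L,L')=\langle s,LL'x\rangle$ on $\mathfrak g$. This form is symmetric by (F1). It is positive semidefinite because $\langle s,\exp(tL)x\rangle$ is least at $t=0$. Note that $\Gamma_p(L,L)=Q(L\cdot p)$. Put
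$$\mathfrak h_p=\{L\in\mathfrak g:L\cdot p=0\}\ \subset\ \mathfrak q_p=\ker\Gamma_p.$$

Every nonempty open subset of $M$ contains a nonempty open set $U$ on which $h=\dim\mathfrak h_p$ and $\dim\mathfrak q_p$ are constant. Fix such a $U$, and put $c=n-\dim\mathfrak g+h$. Then $\dim\mathfrak g\cdot p=n-c$ on $U$, and we must prove
$$d\le n-c.\tag{4}$$
On $U$, the orthogonal projections onto $\mathfrak h_p$ and $\mathfrak q_p$ are locally restrictions of smooth functions of $p$, being spectral projections of polynomial symmetric matrices.

Call $p\in U$ *good* if it is strictly complementary and $\Pi$ is differentiable at $x-s$. Good points are dense, by (F2) and (F3). At a good point write
$$P=C\cap s^\perp,\qquad P'=C^*\cap x^\perp,\qquad J=\Pi'(x-s),\qquad T=\{(Jy,Jy-y):y\in V\}.$$
The $n$-dimensional space $T$ is the tangent cone of $M$ at $p$. So it contains $\mathfrak g\cdot p$ and is invariant under $\mathfrak h_p$. It equals its own $\omega$-orthogonal complement, since $J$ is symmetric. By (1), $Q\ge0$ on $T$.

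The next lemma is a nonsmooth analogue of the classical fact that directions of zero curvature give rulings where the curvature has constant rank [21].

**Lemma 4.2.** *If $p$ is good and $L\in\mathfrak q_p$, then $\exp(tL)P=P$ and $\exp(tL^T)P'=P'$ for all $t$.*

**Proof.** Extend $L$ to a continuous section $L(w)$ of the spaces $\mathfrak q$, and take a local solution of $\dot w=L(w)x(w)$ starting at $p$. We claim that $s$ is constant along it.

Let $(x,s)$ and $L$ denote the values at any one time, and let $(x',s')=(x+\Delta x,s+\Delta s)$ be the pair a time $\tau$ later. Both increments are $O(\tau)$. By (1), $\langle s',x\rangle=O(\tau^2)$. Since $\langle s,L^2x\rangle=0$, we have $\langle s',L^2x\rangle=O(\tau)$. Thus
$$0\le\langle s',\exp(tL)x\rangle=t\langle\Delta s,Lx\rangle+O(\tau^2+t^2|\tau|+|t|^3).$$
Taking $t=\pm|\tau|^{2/3}$ gives $\langle\Delta s,Lx\rangle=O(|\tau|^{4/3})$. By (1) again,
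$$|\Delta s|^2\le-\langle\Delta s,\Delta x-\Delta s\rangle=-\tau\langle\Delta s,Lx\rangle+o(\tau^2)=o(\tau^2).$$
So $s$ has derivative zero at all times, as claimed.

It follows that $x$ stays in $P$, and so $Lx\in\operatorname{span}P$ at the initial point. As $x\in\operatorname{ri}P$, we have $x\pm\delta Lx\in C$ for some $\delta>0$. The function $\rho(t)=\langle s,\exp(tL)x\rangle$ then satisfies $\delta|\rho'|\le\rho$ and $\rho(0)=0$, so $\rho\equiv0$. For $y\in P$ there is $\delta'>0$ with $x-\delta'y\in C$, whence $\langle s,\exp(tL)y\rangle=0$ for all $t$. This proves the first assertion. The second follows by exchanging $C$ and $C^*$. □

**Lemma 4.3.** *For $p\in U$, every element of $\mathfrak h_p$ has purely imaginary spectrum. If $p$ is good and $N$ is the nilpotent part of $L\in\mathfrak h_p$, then:*

(a) *$[N,\mathfrak g]\subset\mathfrak q_p$, $\ N\cdot(\mathfrak q_p\cdot p)=0$, and $[N,\mathfrak q_p]\subset\mathfrak h_p$;*

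(b) *$L\cdot T\subset\mathfrak g\cdot p$ and $N\cdot T\subset\mathfrak q_p\cdot p$;*

(c) *$N^3=0$, $\ N^2C\subset C$, and $N^2\ne0$ unless $N=0$.*

**Proof.** Let $p$ be good. The group $\exp(tL)$ preserves the compact set $P\cap(x-P)$, so it is bounded on $\operatorname{span}P$. Likewise $\exp(tL^T)$ is bounded on $\operatorname{span}P'$.

If the spectrum of $L$ were not imaginary, one of $\exp(\pm L)$ would have spectral radius greater than one. The Perron–Frobenius theorem gives a corresponding eigenvector in $C$. It is orthogonal to the fixed covector $s$, so it lies in $P$, contradicting boundedness. The first assertion extends to all of $U$ by continuity.

On $V$, on $V\times V$ and on matrices, $N$ acts as the nilpotent part of the action of $L$. It is thus a polynomial in that action without constant term. We do not assume that $N\in\mathfrak g$.

(a) The map $\operatorname{ad}L$ is skew for $\Gamma_p$, hence semisimple on $\mathfrak g/\mathfrak q_p$. So $[N,\mathfrak g]\subset\mathfrak q_p$. By boundedness, $N$ vanishes on $\operatorname{span}P$ and $N^T$ on $\operatorname{span}P'$. Lemma 4.2 now gives the second statement. The third follows because $N\cdot p=0$.

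(b) For $v\in T$, choose a curve $p(\tau)$ in $U$ with $p(0)=p$ and derivative $v$ at $0$. Project $L$ onto $\mathfrak h_{p(\tau)}$ to obtain $L(\tau)=L+\tau\dot L+o(\tau)$. Differentiating $L(\tau)\cdot p(\tau)=0$ gives
$$L\cdot v=-\dot L\cdot p.\tag{5}$$
Hence $L\cdot T$ and $N\cdot T$ lie in $\mathfrak g\cdot p$. Also $L$ is skew for the inner product induced by $Q$ on $T/\ker(Q|_T)$. So $Q$ vanishes on $N\cdot T$, which proves (b).

(c) By (a) and (b), the square of the action of $N$ annihilates $T$. This square is $\omega$-symmetric, so its range lies in $T$. Thus $N^4=0$. Since $C$ spans $V$, Lemma 4.1 gives (c). □

Let $\bar V$ be the direct sum of the factors of a composition series of the $\mathfrak g$-module $V$. Write $\bar L$ for the operator induced by $L$ on $\bar V$. It has the same spectrum as $L$. Put $\mathfrak n=\{L\in\mathfrak g:\bar L=0\}$.

**Lemma 4.4.** *Let $p$ be good and $L\in\mathfrak h_p$. If $\bar L$ is semisimple, then so is $L$. In particular, $\mathfrak h_p\cap\mathfrak n=0$.*

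**Proof.** Suppose that the nilpotent part $N$ is nonzero. By Lemma 4.3(c),
$$N^2\ne0,\qquad N^2C\subset P,\qquad(N^T)^2C^*\subset P'.$$
Apply (F4) to $P$ and $P'$ in their own spans, and put $\alpha=-\nabla F_P(x)$ and $\beta=-\nabla F_{P'}(s)$. For $\sigma\in C^*$, the number $\langle\sigma,N^2\beta\rangle=\langle(N^T)^2\sigma,\beta\rangle$ is nonnegative, and it is positive for some $\sigma$. It vanishes for $\sigma=s$. So $N^2\beta\in P\setminus\{0\}$, and
$$\langle\alpha,N^2\beta\rangle>0.\tag{6}$$

We claim that for each $v\in T$ we can write $N\cdot v=L'\cdot p$, where $L'\in\mathfrak q_p$, $L'$ has trace zero on $\operatorname{span}P$, and $L'^T$ has trace zero on $\operatorname{span}P'$. By the Fitting decomposition of $T$ under $L$, two cases suffice.

First let $v=L\cdot v'$ with $v'\in T$. Write $N\cdot v'=L''\cdot p$ with $L''\in\mathfrak q_p$. Then $L'=[L,L'']$ works, by Lemma 4.2.

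Next let $v$ lie in the generalized kernel of $L$, so that $N\cdot v=L\cdot v$. The map $X\mapsto X\cdot p$ intertwines $\operatorname{ad}L$ with $L$. Hence (5) gives $N\cdot v=-\dot L_0\cdot p$, where $\dot L_0$ is the component of $\dot L$ in the generalized kernel of $\operatorname{ad}L$. We have $\dot L_0\in\mathfrak q_p$, since $Q(N\cdot v)=0$.

On $\bar V$, the operator $\dot L_0$ is the block diagonal part of $\dot L$ for the complex eigenspaces of $\bar L$. Since $\bar L$ is semisimple, the eigenvalues of these blocks are the derivatives at $\tau=0$ of the eigenvalues of $\bar L(\tau)$ [22, Theorem II.5.4]. They are imaginary by Lemma 4.3. So $\dot L_0$ and its transpose have trace zero on every real invariant subspace. This proves the claim.

By the claim and (2), every $(\xi,\sigma)\in T$ satisfies $\langle\alpha,N\xi\rangle=0=\langle\beta,N^T\sigma\rangle$. This means $JN^T\alpha=0$ and $JN\beta=N\beta$. Therefore
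$$\langle\alpha,N^2\beta\rangle=\langle N^T\alpha,JN\beta\rangle=0,$$
contradicting (6). □

The induction passes to a fixed subspace, in the manner of Luna and Richardson [23]. A superscript $\mathcal K$ denotes the fixed part under a group $\mathcal K$.

**Lemma 4.5.** *Let $\mathcal K\ne\{I\}$ be a compact group of automorphisms of $C$ that normalizes $\mathfrak g$ and fixes some $p\in U$. If $\dim V^{\mathcal K}-\dim(\mathfrak g\cdot p)^{\mathcal K}\ge c$, then (4) holds.*

**Proof.** Use a $\mathcal K$-invariant inner product. By averaging, $C^{\mathcal K}$ is a proper cone in $V^{\mathcal K}$ with complementarity set $M^{\mathcal K}$, and $\mathfrak g^{\mathcal K}\cdot p'=(\mathfrak g\cdot p')^{\mathcal K}$ for $p'\in M^{\mathcal K}$. The dimension of this space is constant near $p$, because $\mathfrak g\cdot p'$ varies continuously on $U$. By induction it equals $\max_{z\in V^{\mathcal K}}\dim\mathfrak g^{\mathcal K}z$. Hence
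$$\dim(V/\mathfrak gz)^{\mathcal K}\ge c\qquad\text{for all }z\in V^{\mathcal K}.$$

Choose $z\in V^{\mathcal K}\cap\operatorname{int}C$ maximizing $\dim\mathfrak gz$, and let $\mathfrak g_z$ be its stabilizer. If $L\in\mathfrak g_z$ and $y\in V^{\mathcal K}$, then $Ly\in\mathfrak gz$, since otherwise the dimension would be larger at $z+\tau y$ for small $\tau\neq0$. So $\mathfrak g_z$ annihilates $(V/\mathfrak gz)^{\mathcal K}$.

The stabilizer of $z$ in the automorphism group is compact. There is thus a $\mathfrak g_z$-invariant decomposition $V=\mathfrak gz\oplus S_0\oplus S_1$ with $\mathfrak g_zS_0=0$ and $\dim S_0\ge c$. For $y\in S_0\oplus S_1$,
$$\dim\mathfrak g(z+y)\le\dim(\mathfrak g/\mathfrak g_z)+\dim\mathfrak g_zy\le\dim\mathfrak gz+\dim S_1\le n-c.$$
The set $G(z+S_0+S_1)$ contains a neighbourhood of $z$, so (4) follows. □

**Proof of Theorem 4.1(ii).** If $h=0$, then (4) is obvious. Assume $h>0$.

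*Step 1: reduction to nilpotent stabilizers.* Let $p$ be good, and let $L\in\mathfrak h_p$ have nilpotent part $N$. By (F5), $\bar N$ lies in the semisimple ideal of $\bar{\mathfrak g}$, and there is $Y\in\mathfrak g$ with $[\bar N,[\bar N,\bar Y]]=-2\bar N$. By Lemma 4.3(a),
$$E=L+\tfrac12[N,[N,Y]]\in\mathfrak h_p.\tag{7}$$
Since $\bar E=\bar L-\bar N$, Lemma 4.4 shows that $E$ is semisimple, with the same spectrum as $L$.

If $L$ is not nilpotent, the closure $\mathcal K$ of $\{\exp(tE)\}$ is a nontrivial compact group. It acts trivially on $T/\mathfrak g\cdot p$, by Lemma 4.3(b). For a $\mathcal K$-invariant inner product, $(\xi,\sigma)\mapsto\xi-\sigma$ is an isomorphism of $\mathcal K$-modules from $T$ to $V$, since $Q\ge0$ on $T$. Hence $\dim V^{\mathcal K}-\dim(\mathfrak g\cdot p)^{\mathcal K}=c$, and Lemma 4.5 applies.

We may therefore assume that $\mathfrak h_p$ consists of nilpotent matrices at every good point. For $N_1,N_2\in\mathfrak h_p$, Lemma 4.3 shows that $[N_1,N_2]$ annihilates $T$. Its action is $\omega$-skew, so its range lies in $T$ and its square is zero. By Lemma 4.3(c), $[N_1,N_2]=0$.

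By continuity, for every $p\in U$ the algebra $\mathfrak h_p$ is abelian, and its elements satisfy $N^3=0$ and Lemma 4.3(a). Shrink $U$ about a good point so that $\mathfrak h_p\cap\mathfrak n=0$ throughout. Then (7), with $L=N$, gives $E\in\mathfrak h_p\cap\mathfrak n=0$. By Morozov's lemma, every nonzero $N\in\mathfrak h_p$ belongs to an $\mathfrak{sl}_2$-triple in $\mathfrak g$.

*Step 2: choice of a triple.* The set $\mathcal B=\{(p,N):p\in U,\ 0\ne N\in\mathfrak h_p\}$ is a topological manifold of dimension $n+h$. Every triple is conjugate into a fixed Levi subalgebra, so the elements $N$ that occur lie in finitely many $G$-orbits. Cover these orbits by countably many compact coordinate balls over which the orbit maps have continuous sections. By Baire's theorem, some nonempty open set $\mathcal B_0\subset\mathcal B$ has all its second components in one ball $\Omega$.

Fix $(p,N)\in\mathcal B_0$ and a triple $(N,H,N^-)$. Let $V_i$ and $\mathfrak g_i$ be the eigenspaces of $H$ and $\operatorname{ad}H$. Since $N^3=0$ and $(\operatorname{ad}N)^3\mathfrak g\subset[N,\mathfrak h_p]=0$, only $|i|\le2$ occur. Moreover,
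$$\mathfrak g_2=(\operatorname{ad}N)^2\mathfrak g\subset\mathfrak h_p.$$
Put $m_i=\dim\mathfrak g_i$ and $n_1=\dim V_1$. The orbit of $N$ has dimension $\dim[N,\mathfrak g]=2m_2+m_1$.

Let $M'$ be the set of pairs in $M$ annihilated by $\mathfrak g_2$. For $N'\in\Omega$, write $N'=\gamma N\gamma^{-1}$ with $\gamma\in G$ continuous in $N'$. If $(p',N')\in\mathcal B_0$, then $(\operatorname{ad}N')^2\mathfrak g\subset\mathfrak h_{p'}$. We thus obtain a continuous injection
$$\mathcal B_0\to\Omega\times M',\qquad(p',N')\mapsto(N',\gamma^{-1}\cdot p').\tag{8}$$

*Step 3: the size of $M'$.* Let $\mathfrak s$ be a Levi subalgebra containing the triple. By (F5), $[\mathfrak g,\operatorname{rad}\mathfrak g]\subset\mathfrak n$. As $\mathfrak g_2\cap\mathfrak n=0$, the radical has no weights $\pm2$, and so $\mathfrak g_{\pm2}\subset\mathfrak s$.

The even part of $\mathfrak s$ is the fixed algebra of an involution, hence reductive. It contains $\mathfrak m=\mathfrak g_{-2}+[\mathfrak g_{-2},\mathfrak g_2]+\mathfrak g_2$ as an ideal, and $[\mathfrak m,\mathfrak m]=\mathfrak m$. Thus $\mathfrak m$ is semisimple. By Weyl's theorem $V_0=V'\oplus V''$, where $V'$ is the space annihilated by $\mathfrak m$ and $V''=V_0\cap\mathfrak mV$. Choose the inner product so that $V'$, $V''$, $V_{\pm1}$ and $V_{\pm2}$ are mutually orthogonal.

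The space $\{v\in V_0:\mathfrak g_2v=0\}$ is $\mathfrak g_0$-invariant and is annihilated by $N$, hence by $N^-$, hence by $\mathfrak g_{-2}=[N^-,\mathfrak g_0]$. So it equals $V'$. The same argument applies to the dual module. Every pair in $M'$ therefore has the form
$$x=x_0+x_1+x_2,\quad s=s_0+s_1+s_2,\qquad x_0,s_0\in V',\quad x_i\in V_i,\quad s_i\in V_{-i}\ \ (i=1,2).$$
For two such pairs and all real $t$,
$$0\le\langle s',\exp(tN^-)x\rangle=\langle s_0',x_0\rangle+t\langle s_1',N^-x_1\rangle+\tfrac12t^2\langle s_2',(N^-)^2x_2\rangle.$$
Since $\langle s_0,x_0\rangle=\langle s,x\rangle=0$, it follows that
$$(x_0,s_0)=(x_0',s_0')\quad\Longrightarrow\quad\langle s_1',N^-x_1\rangle=0.\tag{9}$$

The map $(x,s)\mapsto(x_0-s_0,\ N^-x_1-s_1,\ x_2,\ s_2)$ is injective on $M'$. Indeed, if two pairs have the same image, (1) gives $(x_0,s_0)=(x_0',s_0')$. Then (9) shows that $N^-(x_1-x_1')=s_1-s_1'$ is orthogonal to itself, and $N^-$ is injective on $V_1$.

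The target of this map has dimension $n-n_1-\dim V''$. Together with (8), invariance of domain gives $n+h\le2m_2+m_1+n-n_1-\dim V''$. That is,
$$(h-m_2)+(\dim V''-m_2)\le m_1-n_1.\tag{10}$$

Both brackets are nonnegative. The first is so because $\mathfrak g_2\subset\mathfrak h_p$. For the second, return to the fixed pair $p=(x,s)$. We show that $L\mapsto Lx_2$ is injective from $\mathfrak g_{-2}$ to $V''$. If $Lx_2=0$, then $L^2x=0$, so $L\in\mathfrak q_p$ and $L$ normalizes $\mathfrak h_p$. Lie's theorem, applied to $\mathfrak h_p+RL$, gives $\operatorname{tr}(LN')=0$ for all $N'\in\mathfrak g_2$. The trace form is nondegenerate on $\mathfrak s$ and pairs $\mathfrak g_{-2}$ with $\mathfrak g_2$, so $L=0$.

*Step 4: the case $n_1=0$.* All weights on $V$ are even, so $m_1=0$. By (10), $h=m_2=\dim V''$ and $\mathfrak g_{-2}x_2=V''$. Let $\Sigma=V_{-2}\oplus V'\oplus V_2$. For $z\in\Sigma$ we have $(\mathfrak g_2+\mathfrak g_{-2})z\subset V''$, and hence
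$$\dim\mathfrak gz\le\dim\mathfrak g-2m_2+m_2=n-c.$$
Since $\mathfrak gx_2+\Sigma=V$, the set $G\Sigma$ has nonempty interior. This proves (4).

*Step 5: the case $n_1>0$.* Consider the pairs in $M'$ with the same $(x_0,s_0)$ as $p$. By (9), their components $(x_1',s_1')$ span a space $W$ of dimension at most $n_1$. For $L\in\mathfrak g_1$, the matrix $\exp L$ commutes with $\mathfrak g_2$. So $\exp L\cdot p$ is such a pair, with components $(x_1,s_1)+\theta(L)$, where
$$\theta:\mathfrak g_1\to W,\qquad\theta(L)=(Lx_0,-L^Ts_0).$$

If $\theta(L)=0$, then $L^2x=0$ and $(L^T)^2s=0$, so $L\in\mathfrak h_p$ by Lemma 4.1 for $C$ and $C^*$. Hence $\dim\ker\theta\le h-m_2$. By (10), $\theta$ has rank at least $n_1$, so it is onto. Choose $L$ with $\theta(L)=-(x_1,s_1)$.

The element $\varepsilon=\exp(\pi(N-N^-))\in G$ acts as $(-1)^i$ on $V_i$, so it fixes $\exp L\cdot p$. Therefore $\mathcal K=\{I,\ \exp(-L)\,\varepsilon\exp L\}$ is a group of order two that fixes $p$ and centralizes $\mathfrak g_2$. Using (10),
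$$\dim V^{\mathcal K}-\dim(\mathfrak g\cdot p)^{\mathcal K}\ge(n-2n_1)-(\dim\mathfrak g-2m_1-m_2)=c+2(m_1-n_1)-(h-m_2)\ge c.$$
Lemma 4.5 gives (4), and the induction is complete. □

**Corollary 4.1** (*Local Rigidity*). *Let $\mathfrak g=\mathfrak g(C)$. Every neighbourhood of every point of $M$ contains a manifold of dimension $n+\kappa(C)$ lying in $Z$. The sets $Z$ and $M$ coincide near some point of $M$ if and only if $C$ is homogeneous. In that case they coincide near every point of an open dense subset of $M$.*

**Proof.** The first statement follows from Theorem 4.1(ii) and (iii). Since $M\subset Z$ is a topological $n$-manifold, the others follow from invariance of domain. □

No rank condition is assumed at the point of coincidence. Thus even a degenerate system of bilinear identities cannot describe the complementarity set of a nonhomogeneous cone near any of its points.

## 5. Joint solutions

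For $a=(a_1,a_2)\in R^{n+m}$, put $f_a=f+(\langle a_1,x\rangle-\langle a_2,y\rangle)e$. Let $\mathcal A$ be the set of $a$ for which $f_a$ has a joint solution, and let $\kappa=\kappa(C)+\kappa(D)$.

**Theorem 5.1** (*Exact Defect*). *Near each joint solution for $f_a$, the solutions of the system (3) for $f_a$ form a $C^1$ manifold of dimension exactly $\kappa$, in each of the following cases:*

(a) *for all $a$ in an open dense subset of the open set $\mathcal A$, if $\nabla_{xx}\varphi$ is positive definite and $\nabla_{yy}\varphi$ is negative definite everywhere;*

(b) *for almost all $a$, if $f$ is $C^\infty$ and $C$ and $D$ are semialgebraic.*

**Proof.** Apply Theorem 4.1 to $C\times D$ and $\mathfrak g=\mathfrak g(C)\oplus\mathfrak g(D)$, for which $d=n+m-\kappa$. Write $z=(x,y)$, $\Phi=(\nabla_x\varphi,-\nabla_y\varphi)$ and $\Psi(z,s)=s-\Phi(z)$. The joint solutions for $f_a$ correspond to $M\cap\Psi^{-1}(a)$, and the solutions of (3) to $Z\cap\Psi^{-1}(a)$.

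(a) The symmetric part of $\Phi'$ is positive definite, so $\Psi$ is injective on $M$ by (1). By invariance of domain, $\mathcal A$ is open and $\Psi:M\to\mathcal A$ is a homeomorphism. Thus $\Psi(M_0)$ is open and dense in $\mathcal A$.

Let $a=\Psi(z,s)$ with $(z,s)\in M_0$. The equation of (3) indexed by $L$ has gradient $\Phi'(z)^TLz+L^Ts$. If this vanishes, pairing it with $Lz$ gives
$$\langle\Phi'(z)Lz,Lz\rangle+\langle s,L^2z\rangle=0.$$
Both terms are nonnegative, so $Lz=0$, and then $L^Ts=0$. Hence the $d$ equations of Theorem 4.1(iii) have independent gradients as functions of $z$. The implicit function theorem gives the result.

(b) The set $M\setminus M_0$ is semialgebraic and nowhere dense in $M$, so it has dimension less than $n+m$. Its image under $\Psi$ is therefore null. A neighbourhood of $M_0$ in $Z$ is a manifold of dimension $n+m+\kappa$. By Sard's theorem, almost every $a$ is a regular value of $\Psi$ on it. For such $a$ outside $\Psi(M\setminus M_0)$, the conclusion holds. □

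**Remark 5.1.** The theorem concerns the equations (3) without the cone constraints. In both cases, they isolate generic joint solutions exactly when $C$ and $D$ are homogeneous. No admissible pair can do better, since its equations are among those of (3).

**Example 5.1.** Consider a generalized power cone
$$\Big\{(\xi,t)\in R^r\times R^q_+:|\xi|\le\prod t_i^{\alpha_i}\Big\},\qquad r\ge3,\quad q\ge2,\quad\alpha_i>0,\quad\sum\alpha_i=1,$$
that is not a second-order cone. It is perfect and nonhomogeneous [13]. Rotations of $\xi$ and diagonal automorphisms act transitively on the positive level sets of $|\xi|/\prod t_i^{\alpha_i}$ in its interior, so its cohomogeneity is one. The number of linearly independent slackness equations grows quadratically in $r$. Nevertheless, exactly one equation is missing at a generic complementary pair, on every part of the boundary.

## 6. Conclusion

The bilinear mixed symmetric duals over a proper cone are governed by its Lie algebra, and their generic strength is measured exactly by its cohomogeneity. This number can be read off from any open piece of the complementarity set. The exceptional set in Theorem 4.1 is closed and nowhere dense, and it is null for semialgebraic cones. Whether it is null for every proper cone is not settled here.
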